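\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Note on Lipschitz Selections in Carlier's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Hilbert space, the graph point that produces the remainder in Carlier's inequality is a Lipschitz function of the data. We show that, in reflexive Banach spaces, Lipschitz dependence can be recovered for one parameter but in general not for two. In the graph of any maximally monotone operator on a reflexive space, the path distance is at most three times the norm distance. Along every Lipschitz curve of data, the strong Fitzpatrick inequality with constant $\frac12-\eps$ then has a Lipschitz selection, with a universal bound of the optimal order $1/\eps$. In contrast, we construct a convex function on a $2$-uniformly convex space whose subdifferential graph contains no bi-Lipschitz disc. For this function, Carlier's inequality has no locally Lipschitz selection on a certain plane, whatever the positive constant.
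\end{abstract}

\section{Introduction}

Let $X$ be a real Banach space and $T:X\rightrightarrows X^*$ a maximally monotone operator, with graph $G(T)$ and \emph{Fitzpatrick function} \cite{F88}
\[
F_T(x,v):=\langle x,v\rangle+\sup_{(w,w^*)\in G(T)}\langle x-w,w^*-v\rangle .
\]
When $X$ is a Hilbert space and $\lambda>0$, Carlier \cite{Carlier} showed that
\begin{equation}
F_T(x,v)-\langle x,v\rangle\geq c\,\|x-w\|^2 \label{CI}
\end{equation}
holds with $c=1/\lambda$ at the point $(w,w^*)\in G(T)$ determined by $w+\lambda w^*=x+\lambda v$. Burachik and Mart\'{\i}nez-Legaz \cite{BM25} produced a graph point satisfying \eqref{CI} in reflexive spaces that carry a suitable strongly monotone operator. In particular, they obtained $c=\mu/(2\lambda)$ when $X$ is \emph{$2$-uniformly convex with constant $\mu$}, which means that $\|\frac{x+y}2\|\leq1-\mu\|x-y\|^2$ for all unit vectors $x,y$. They also observed that, in a Hilbert space, Carlier's point for $\lambda=1$ satisfies
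\begin{equation}
F_T(x,v)-\langle x,v\rangle\geq c\left(\|x-w\|^2+\|v-w^*\|_*^2\right) \label{SFI}
\end{equation}
with $c=\frac12$. This improves the constant $\frac14$ in the \emph{strong Fitzpatrick inequality} of Voisei and Z\u{a}linescu \cite{VZ09}. The question of the constant is now closed. Combettes and Mayrand \cite{CM26} obtained the optimal value $\frac12$ in every reflexive space, and Yang \cite{Y26} obtained it, with an infimum over the graph, for all operators of type (NI).

The Hilbert space argument gives more than a constant. Call a \emph{selection} for \eqref{CI} or \eqref{SFI} a map that assigns to the data $(x,v)$, or to a parameter describing them, a graph point satisfying that inequality. Carlier's point is a \emph{Lipschitz} selection, because it comes from Minty's parametrization of the graph \cite{M62}. Our aim is to find how far the Banach space results can be improved in this respect. We prove the following.
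\begin{enumerate}
\item If $X$ is reflexive and $0<\eps<\frac12$, then along every $L$-Lipschitz curve of data, \eqref{SFI} with $c=\frac12-\eps$ has an $(800L/\eps)$-Lipschitz selection. No bound of smaller order in $\eps$ is valid for all $X$ and $T$.
\item For every $0<\mu<\frac18$, there is a subdifferential on a $2$-uniformly convex space with constant $\mu$ for which not even \eqref{CI}, with any $c>0$, has a locally Lipschitz selection on a certain plane of data. Hilbert spaces have $\mu=\frac18$.
\end{enumerate}
Both statements come from the geometry of the graph. In a reflexive space, any two points of $G(T)$ are joined by a short curve in $G(T)$. In the example, every Lipschitz surface in $G(T)$ is degenerate.

Earlier work near these questions concerns either continuous paths or infinitely many parameters. Vesel\'y \cite{V09} proved that the domain of a convex subdifferential is pathwise connected. In the other direction, a Lipschitz selection for \eqref{SFI} on all of $X\times X^*$ is a Lipschitz retraction onto $G(T)$. By a theorem of Lindenstrauss \cite{L64}, there is none when $G(T)=Y\times Y^\perp$ and $Y$ is an uncomplemented closed subspace of a reflexive space. That graph, being linear, still contains many curves and surfaces.

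From now on $X$ is reflexive, $G:=G(T)$, and $Z:=X\times X^*$ is normed by $\|(x,v)\|^2:=\|x\|^2+\|v\|_*^2$. We put
\[
q(x,v):=\langle x,v\rangle,\qquad [z,z']:=q(z+z')-q(z)-q(z'),\qquad V:=q+\tfrac12\|\cdot\|^2 .
\]
Then $|q(z)|\leq\frac12\|z\|^2$, $|[z,z']|\leq\|z\|\|z'\|$ and $V\geq0$. As in \cite{Y26}, the definition of $F_T$ gives
\begin{equation}
F_T(z)-q(z)\geq\tfrac12\|g-z\|^2-V(g-z)\qquad(z\in Z,\ g\in G). \label{gap}
\end{equation}
We use Rockafellar's surjectivity theorem in the form given by Simons \cite[Section 10]{S98}: for every $z\in Z$ there is $g\in G$ with $V(g-z)=0$.

Section \ref{curves} constructs curves in $G$. Section \ref{surfaces}, which is independent of it, contains the example. Section \ref{selection} derives the Lipschitz form of the strong Fitzpatrick inequality and the matching lower bound.

\section{The case of curves in a reflexive Banach space}\label{curves}

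We begin with a step that moves a graph point towards a given target.

\begin{lemma}\label{descent}
Let $g\in G$, $z\in Z$, $u:=g-z$ and $0<\tau\leq1$. There are $g'\in G$ and $\xi\in Z$ such that $u':=g'-z=(1-\tau)u+\xi$ and
\[
\|g'-g\|\leq4\tau\|u\|,\qquad q(u')\leq(1-\tau)q(u)-\frac{\|\xi\|^2}{2\tau},\qquad V(u')\leq(1-\tau)V(u).
\]
\end{lemma}

\begin{proof}
Choose $g'=g-\tau u+\xi\in G$ with $V(\xi)=0$. By monotonicity,
\[
0\leq q(\xi-\tau u)=-\tfrac12\|\xi\|^2-\tau[\xi,u]+\tau^2q(u).
\]
Hence $\|\xi\|\leq(1+\sqrt2)\tau\|u\|$, which gives the first estimate. The second follows on inserting $[\xi,u]\leq\tau q(u)-\|\xi\|^2/(2\tau)$ into
\[
q(u')=(1-\tau)^2q(u)+(1-\tau)[\xi,u]-\tfrac12\|\xi\|^2 .
\]
For the third, add to the second one half of the convexity inequality $\|u'\|^2\leq(1-\tau)\|u\|^2+\|\xi\|^2/\tau$.
\end{proof}

Write $\B(z,r):=\{g\in G:\|g-z\|\leq r\}$. Call a family $(S_t)_{0\leq t\leq s}$ of subsets of $G$ \emph{admissible} if $\B(g,t'-t)$ meets $S_{t'}$ whenever $t<t'$ and $g\in S_t$. For $A\subset G$, let $P_s(A)$ be the union of the sets $S_0$ over all admissible families with $S_s\subset A$. This is a variant of the viability kernel of \cite{A91}. The operation $P_s$ preserves inclusions, $P_0(A)=A\subset P_s(A)$, and the family $(P_{s-t}(A))_t$ is admissible. Cutting and concatenating families gives
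\begin{equation}
P_{s+s'}(A)=P_s(P_{s'}(A)). \label{semigroup}
\end{equation}
Replacing $S_t$ by $S_t\cap\B(g,t)$ gives
\begin{equation}
g\in P_s(A)\ \Longrightarrow\ g\in P_s(A\cap\B(g,s))\ \text{ and }\ A\cap\B(g,s)\neq\emptyset. \label{near}
\end{equation}

Fix $b\in G$ and put $U(g):=\|g-b\|+\sqrt{8q(g-b)}$ for $g\in G$. Apply Lemma \ref{descent} with $z=b$ and $g\neq b$. Then $q(u),q(u')\geq0$ and
\[
q(u)-q(u')\geq\tau q(u)+\frac{\|\xi\|^2}{2\tau}\geq\|\xi\|\sqrt{2q(u)} .
\]
Therefore $\sqrt{8q(u)}-\sqrt{8q(u')}\geq2\|\xi\|$; if $q(u)=0$, both sides vanish. Since $\|g'-g\|+\|u'\|\leq\|u\|+2\|\xi\|$, we get
\begin{equation}
\|g'-g\|\leq U(g)-U(g'). \label{caristi}
\end{equation}
Moreover $g'\neq g$, because $V(u')<V(u)$, and $g'\to g$ as $\tau\to0$.

Now let $0\leq c<U(g)$. Ekeland's principle on the closed set $\{U\geq c\}$ yields a point $\bar g$ with $\|\bar g-g\|\leq U(g)-U(\bar g)$ from which no further step \eqref{caristi} is possible within that set. So $U(\bar g)=c$. It follows that the sets $S_t:=\{U\leq s-t\}$ form an admissible family. As $U\leq3\|\cdot-b\|$, we obtain
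\begin{equation}
a\in P_{U(a)}(\{b\})\quad(a\in G),\qquad\qquad \B(b,r)\subset P_{3r}(\{b\}). \label{steer}
\end{equation}

Thus $a$ and $b$ are joined by arbitrarily fine chains of bounded length. In finite dimensions, the Arzel\`a--Ascoli theorem would now produce a curve. In general the chains need not converge, and their weak limits need not lie in $G$. The next three lemmas replace compactness, and they make no use of monotonicity. The first is proved by the ordinal rank argument familiar from open games.

\begin{lemma}\label{union}
One has $P_s(A_1\cup A_2)=P_s(A_1)\cup P_s(A_2)$. Consequently, if $s>0$ and $g\in P_s(A)$, there is $\xi\in Z$ with $\|\xi\|\leq1$ such that
\begin{equation}
g\in P_s\big(A\cap(g+s\xi+sW)\big)\quad\text{for every weak neighbourhood $W$ of $0$.} \label{direction}
\end{equation}
\end{lemma}

\begin{proof}
Let $s>0$. Given $A\subset G$, we assign ordinal ranks to some pairs in $[0,s]\times G$. The pairs $(s,g)$ with $g\notin A$ have rank $0$. A pair $(t,g)$ not ranked earlier receives rank $\alpha>0$ if there is $t'\in(t,s]$ such that all pairs $(t',g')$ with $g'\in\B(g,t'-t)$ have rank less than $\alpha$. We fix one such $t'$ and call it the \emph{request} of $(t,g)$. The pairs that are never ranked form an admissible family ending in $A$. Hence $(0,g)$ is ranked whenever $g\notin P_s(A)$.

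Suppose that $(S_t)$ is admissible, $S_s\subset A_1\cup A_2$, and $g\in S_0$ lies in neither $P_s(A_1)$ nor $P_s(A_2)$. Place two markers at $(0,g)$, one for each of the two rankings. Starting from $(0,g)$, repeat the following move. Advance within $(S_t)$, at speed at most one, to the earlier of the requests of the two marked pairs, and bring to the new pair each marker whose request has been reached. By the triangle inequality, a marker that moves lands on a pair of smaller rank. So time $s$ is reached after finitely many moves, and both markers take part in the last move. The final point belongs to $S_s$ but to neither $A_1$ nor $A_2$, which is absurd.

If no $\xi$ satisfied \eqref{direction}, we could cover the weakly compact unit ball of $Z$ by finitely many sets $\xi+W$ for which \eqref{direction} fails. This contradicts \eqref{near} and the first assertion.
\end{proof}

The second lemma is a form of Mazur's lemma in which each coefficient has to be announced before its vector is known. Its proof is related to the proximal aiming method of \cite{CLR97}. A \emph{rule} prescribes, as a function of the previous vectors $e_1,\dots,e_{i-1}$, a number $\delta_i>0$ and a weak neighbourhood $W_i$ of $0$. An arbitrary $e_i\in W_i$ with $\|e_i\|\leq2$ is then supplied.

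\begin{lemma}\label{mazur}
For every $\eta>0$ there is a rule which guarantees that, for some finite $n$, one has $\sum_{i\leq n}\delta_i=1$ and $\|\sum_{i\leq n}\delta_ie_i\|\leq\eta$.
\end{lemma}

\begin{proof}
For $(t,z)\in[0,1]\times Z$, let $R(t,z)$ be the infimum of those $r$ for which some rule guarantees $\sum\delta_i=t$ and $\|z+\sum\delta_ie_i\|\leq r$ after finitely many rounds. Then $|R(t,z)-\|z\||\leq2t$, and rescaling the $\delta_i$ shows that $R$ is Lipschitz. For $0<\delta\leq t$ and any weak neighbourhood $W$ of $0$, taking $(\delta,W)$ as the first prescription gives
\begin{equation}
R(t,z)\leq\sup\{R(t-\delta,z+\delta e):e\in W,\ \|e\|\leq2\}. \label{dpp}
\end{equation}

Being reflexive, $Z$ has an equivalent Fr\'echet smooth norm $\|\cdot\|'\geq\|\cdot\|$ \cite[Chapter VII]{DGZ93}. The function $N(z):=(\eta^2+(\|z\|')^2)^{1/2}$ is Fr\'echet differentiable, and $h(t,z):=R(t,z)-N(z)-\eta t$ is bounded above. By Ekeland's principle, there is $(t,z)$ with $h(t,z)\geq h(1,0)$ and
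\[
h(t',z')\leq h(t,z)+\tfrac\eta6\left(|t'-t|+\|z'-z\|\right)\quad\text{for all }(t',z').
\]
Suppose that $t>0$, and let $W:=\{e:N'(z)e<\eta/6\}$. For small $\delta$ and all $e\in W$ with $\|e\|\leq2$, we have $N(z+\delta e)\leq N(z)+\eta\delta/3$. Hence
\[
R(t-\delta,z+\delta e)\leq R(t,z)+\tfrac12\eta\delta+\tfrac13\eta\delta-\eta\delta,
\]
contrary to \eqref{dpp}. So $t=0$ and $h(1,0)\leq h(0,z)\leq0$. Thus $R(1,0)\leq2\eta$ for every $\eta>0$, that is, $R(1,0)=0$.
\end{proof}

A \emph{chain of duration $s$} consists of points $g_0,\dots,g_n\in G$ and times $s_i>0$ with $\sum s_i=s$ and $\|g_i-g_{i-1}\|\leq s_i$. Given $\eps>0$, we call its $i$th step \emph{firm} if $g_{i-1}\in P_{s_i}(\B(g_i,\eps s_i))$. A firm step can be refined as much as one wishes while its endpoint hardly moves.

\begin{lemma}\label{firm}
Let $\eps,s>0$ and $g\in P_s(A)$. There are chains of duration $s$ from $g$ to a point of $A$ in which the proportion of time spent in steps that are not firm is arbitrarily small.
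\end{lemma}

\begin{proof}
Let $\theta(g,s,A)\in[0,1]$ be the infimum of this proportion. Let $D\subset Z\times\R$ be the set of all pairs $(\xi,\theta(g,s,A))$, where $\|\xi\|\leq1$ and $(g,s,A,\xi)$ satisfies \eqref{direction}. By Lemma \ref{union}, it suffices to show that $\bar\theta:=\sup\{\theta:(\xi,\theta)\in D\}$ is zero. Assume that $\bar\theta>0$.

In a reflexive space, the functionals that strongly expose a given nonempty bounded closed convex set are dense \cite[Chapter 5]{BL00}. Apply this to the closed convex hull of $D$. We find $\phi\in Z^*$ with $\|\phi\|\leq\bar\theta/4$ and $\alpha>0$ such that, with $\Lambda(\xi,\theta):=\theta+\phi(\xi)$ and $M:=\sup_D\Lambda$, the first components of any two points of $D\cap\{\Lambda>M-\alpha\}$ are within $\eps/4$ of each other. Take
\[
0<\eta<\min\{\alpha,\bar\theta/2\}\quad\text{with}\quad 8\eta/\alpha+\eta<\eps/4 .
\]
Choose $(g,s,A,\xi)$ as in the definition of $D$ such that $\theta:=\theta(g,s,A)$ satisfies $\Lambda(\xi,\theta)>M-\eta$. Since $M\geq3\bar\theta/4$, we have $\theta>0$.

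It follows that $g\notin P_s(A\cap\B(g+s\xi,\eps s/2))$, since otherwise \eqref{near} would give a chain consisting of one firm step. By \eqref{direction} and Lemma \ref{union}, we thus have $g\in P_s(A')$, where
\[
A':=\{g+s\zeta\in A:\ |\phi(\zeta-\xi)|<\eta,\ \|\zeta-\xi\|>\eps/2\}.
\]

We now follow the rule of Lemma \ref{mazur}, starting from $g_0:=g$. Write $t_i:=\delta_1+\dots+\delta_i$ and $A_i:=P_{s(1-t_i)}(A')$. Suppose that $g_{i-1}\in A_{i-1}$ is known and that the rule prescribes $\delta_i$ and $W_i$. By \eqref{semigroup}, $g_{i-1}\in P_{s\delta_i}(A_i)$. Let $\xi_i$ be given by Lemma \ref{union} for this inclusion, and put
\[
A_i':=A_i\cap\big(g_{i-1}+s\delta_i(\xi_i+W_i)\big),\qquad \theta_i:=\theta(g_{i-1},s\delta_i,A_i').
\]
The quadruple $(g_{i-1},s\delta_i,A_i',\xi_i)$ still satisfies \eqref{direction}, so $(\xi_i,\theta_i)\in D$. Choose a chain of duration $s\delta_i$ from $g_{i-1}$ to some $g_i\in A_i'$, with proportion at most $\theta_i+\eta$. Supply to the rule the vector
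\[
e_i:=\frac{g_i-g_{i-1}}{s\delta_i}-\xi_i,
\]
which lies in $W_i$ and has norm at most $2$.

After finitely many rounds we reach a point $g+s\zeta\in A'$ with $\|\zeta-\sum\delta_i\xi_i\|\leq\eta$. Concatenating the chains gives $\theta\leq\sum\delta_i\theta_i+\eta$. Also $\phi(\xi)\leq\sum\delta_i\phi(\xi_i)+2\eta$. Hence
\[
\sum\delta_i\Lambda(\xi_i,\theta_i)>M-4\eta,
\]
so the indices with $\Lambda(\xi_i,\theta_i)\leq M-\alpha$ have total weight at most $4\eta/\alpha$. For the other indices, $\|\xi_i-\xi\|\leq\eps/4$. Therefore
\[
\|\zeta-\xi\|\leq\eps/4+8\eta/\alpha+\eta<\eps/2,
\]
which contradicts $g+s\zeta\in A'$.
\end{proof}

To construct curves, put $\rho(a,b):=\inf\{s:a\in P_s(\{b\})\}$ for $a,b\in G$. By \eqref{semigroup}, \eqref{near} and \eqref{steer}, $\rho$ satisfies the triangle inequality, and
\[
\|a-b\|\leq\rho(a,b)\leq\|a-b\|+\sqrt{8q(a-b)}\leq3\|a-b\| .
\]
Let $\rho(a,b)<s'<s$ and $\eps>0$. Divide $[0,s']$ into intervals of length at most $\eps$. Apply Lemma \ref{firm} to them in turn, with target $P_{s'-t}(\{b\})$ for the interval ending at $t$. We obtain a chain of duration $s'$ from $a$ to $b$ with all $s_i\leq\eps$, in which the steps that are not firm last at most $\eps s'$ in total.

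Every step satisfies $\rho(g_{i-1},g_i)\leq3s_i$. By \eqref{semigroup} and \eqref{steer}, a firm step satisfies $\rho(g_{i-1},g_i)\leq(1+3\eps)s_i$. Hence $\sum\rho(g_{i-1},g_i)\leq(1+6\eps)s'$, and each term is at most $3\eps$. If $\eps$ is small, some point $m$ of the chain therefore has
\[
\rho(a,m)<s/2\quad\text{and}\quad\rho(m,b)<s/2 .
\]
Repeating this bisection defines a $1$-Lipschitz map from the dyadic points of $[0,s]$ into $G$. Since $G$ is closed, it extends to a curve in $G$ from $a$ to $b$. This establishes our first theorem.

\begin{theorem}\label{path}
Let $X$ be reflexive and $T:X\rightrightarrows X^*$ maximally monotone. For all $a,b\in G(T)$, the infimum of the lengths of the curves in $G(T)$ joining $a$ to $b$ is at most
\[
\|a-b\|+\sqrt{8q(a-b)}\leq3\|a-b\| .
\]
\end{theorem}

\section{The case of surfaces in a $2$-uniformly convex Banach space}\label{surfaces}

Fix $0<\mu<\frac18$ and put $p:=1+8\mu\in(1,2)$. We work with norms satisfying
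\begin{equation}
\left(\frac{\|x+y\|^p+\|x-y\|^p}2\right)^{2/p}\geq\|x\|^2+(p-1)\|y\|^2. \label{bcl}
\end{equation}
This inequality holds in $\R$ (see \cite{BCL94}). Two applications of Minkowski's inequality show that it passes to $\ell_r$-sums for $p\leq r\leq2$. Applied to unit vectors $x\pm y$, it gives $2$-uniform convexity with constant $(p-1)/8=\mu$.

In particular, \eqref{bcl} holds in the spaces $E_0:=\R$, $E_{n+1}:=\ell_p^2(\ell_2^2(E_n))$. Qiu \cite[Theorem 3.10]{Q12} proved that their UMD constants tend to infinity. That is, changing the signs of the differences of a dyadic $E_n$-valued martingale can multiply its $L^2$ norm by a factor that is unbounded in $n$. As in \cite{KKV08}, we read this as a property of the duality product. We then imitate the martingales by oscillations of rapidly increasing frequencies, a device of Bourgain \cite{B83}.

In this section $|\cdot|$ denotes the Euclidean norm, or the corresponding operator norm. The dual of a norm on $\R^N$ is taken with respect to the standard product. Given $J$, a \emph{node} is a sequence $\nu\in\{\pm1\}^j$ of length $|\nu|=j\in\{0,\dots,J-1\}$. We write $\nu|i$ for the initial segment of length $i$.

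\begin{lemma}\label{tree}
For arbitrarily large $\beta$ there exist $J$, $N$, a norm on $\R^N$ satisfying \eqref{bcl}, numbers $\alpha_0,\dots,\alpha_{J-1}\geq0$ with $\sum\alpha_j^2=1$, and vectors $a_\nu,b_\nu\in\R^N$ indexed by the nodes, with the following properties.
\begin{enumerate}
\item[(i)] For all $\omega\in\{\pm1\}^J$, one has $\|\sum_{j<J}\omega_{j+1}a_{\omega|j}\|\leq1$ and $\|\sum_{j<J}\omega_{j+1}b_{\omega|j}\|_*\leq1$.
\item[(ii)] Call $\nu$ \emph{active} if $\alpha_{|\nu|}>0$. For active nodes, $a_\nu=b_\nu=\beta\alpha_{|\nu|}\mathbf e_\nu$, where the $\mathbf e_\nu$ are distinct coordinate vectors.
\end{enumerate}
\end{lemma}

\begin{proof}
By Qiu's theorem and duality, there are $n$, $J$ and functions
\[
h(\omega)=\sum_{j<J}\omega_{j+1}d_j(\omega|j),\qquad h^*(\omega)=\sum_{j<J}\omega_{j+1}d^*_j(\omega|j)
\]
in the unit balls of $L^2(\{\pm1\}^J;E_n)$ and $L^2(\{\pm1\}^J;E_n^*)$ for which the numbers $c_j:=\mathbb E\langle d_j,d_j^*\rangle$ have $\sum|c_j|$ as large as we wish. After changing the sign of $h^*$ if necessary, $\beta^2:=\sum\max\{c_j,0\}$ is also as large as we wish. Put $\alpha_j:=\max\{c_j,0\}^{1/2}/\beta$.

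Take independent random signs $r_\nu$, one for each node. Let $E$ be the $L^2$ space of $E_n$-valued functions of these signs; it is finite dimensional and satisfies \eqref{bcl}. For $|\nu|=j$ set
\[
a_\nu:=r_\nu\,d_j(\nu_1r_{\nu|0},\dots,\nu_jr_{\nu|j-1})\in E,
\]
and define $b_\nu\in E^*$ in the same way from $d_j^*$. The sums in (i) have the distributions of $h$ and $h^*$, so (i) holds. Moreover $\langle a_\nu,b_\nu\rangle=c_{|\nu|}$. If $\nu\neq\nu'$, then $\langle a_\nu,b_{\nu'}\rangle=0$, because the sign of a longest one of the two nodes occurs only once, as a factor.

Complete the vectors $a_\nu/\sqrt{c_{|\nu|}}$, for $\nu$ active, to a basis of $E$ by vectors annihilated by all active $b_\nu$. This basis and its dual identify $E$ and $E^*$ with $\R^N$, and give (ii).
\end{proof}

Let $Q$ be the open unit square. Given a $1$-Lipschitz function $t$ on $Q$, write
\[
\mathcal Dw:=\det(\nabla w,\nabla t),
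\]
componentwise if $w$ is vector valued. Almost everywhere, $\mathcal Dw$ is the derivative of $w$ along a vector of length at most one.

\begin{proposition}\label{block}
Let $0<\eps<1$. There are a norm on some $\R^N$ satisfying \eqref{bcl} and a smooth function $\Phi(s,t,y)$ on $\R\times\R\times\R^N$, with
\[
|\Phi|\leq\eps,\qquad|\nabla\Phi|\leq\eps,\qquad|\nabla^2\Phi|\leq3\eps,
\]
that have the following property. Let $\varphi,s,t:Q\to\R$, $y:Q\to(\R^N,\|\cdot\|)$ and $v:Q\to(\R^N,\|\cdot\|_*)$ be $1$-Lipschitz, with $\varphi$ compactly supported. If
\[
e:=v-y-\nabla_y\Phi(s,t,y)
\]
is $\eps^2$-Lipschitz for the Euclidean norm, then
\begin{equation}
\left|\int_Q\varphi\,\mathcal Ds\right|\leq5\eps+2\int_Q|\mathcal Dy| . \label{flat}
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma \ref{tree} with $\beta\geq24/\eps^2$. Below, $j$ stands for $|\nu|$.

\emph{Definition of $\Phi$.} For $|u|\leq\frac12$, consider the $1$-periodic function equal to $1$ on $(0,\frac{1+u}2)$ and to $-1$ on $(\frac{1+u}2,1)$. Let $\sigma(u,\cdot)$ be its convolution with a fixed mollifier of small support. Then $\sigma$ is smooth, $|\sigma|\leq1$, and $\sigma(u,\cdot)$ has mean $u$. The jumps are at least $\frac14$ apart, so the mean $\kappa$ of $(1+\sigma(u,\cdot)^2)/2$ does not depend on $u$. We take the support so small that $\kappa^J\geq\frac12$.

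We shall choose frequencies $\lambda_0,\lambda_0',\lambda_1,\lambda_1',\dots\geq1$, in this order. For active $\nu$ put
\[
\ell_\nu:=\alpha_js+y_\nu,\qquad u_\nu:=\tfrac12\cos(\lambda_j\ell_\nu),
\]
and for the other nodes put $u_\nu:=0$. Define
\[
\sigma_\nu:=\sigma(u_\nu,\lambda_j't),\qquad\pi_\emptyset:=1,\qquad\pi_{(\nu,\pm1)}:=\pi_\nu\frac{1\pm\sigma_\nu}2,
\]
\[
\Phi:=-\eps\sum_{\nu\text{ active}}\lambda_j^{-2}\,\pi_\nu\cos(\lambda_j\ell_\nu).
\]
At each level the $\pi_\nu$ form a partition of unity. Their derivatives are bounded in terms of the frequencies preceding $\lambda_j$.

Write $A\approx A'$ if $|A-A'|$ is bounded by a finite sum of terms $C/\lambda$, where $\lambda$ is one of the frequencies and $C$ depends only on the earlier frequencies and on the data fixed so far. In particular, $C$ may not depend on the maps $\varphi,s,t,y,v$. By choosing the frequencies successively, finitely many such errors can be made as small as we please.

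We have $\Phi\approx0$, $\nabla\Phi\approx0$ and
\begin{equation}
\nabla^2\Phi\approx\eps\sum_{\nu\text{ active}}\pi_\nu\cos(\lambda_j\ell_\nu)\,\nabla\ell_\nu\otimes\nabla\ell_\nu . \label{hess}
\end{equation}
The right-hand side has norm at most $2\eps$, because $\sum\pi_\nu(\alpha_js+y_\nu)^2\leq2s^2+2|y|^2$ for all $(s,y)$ and all values of the weights $\pi_\nu$. This gives the required bounds on $\Phi$.

\emph{An averaging formula.} Let $K(\zeta,\tau)$ be smooth and periodic in $\tau$, with mean $\bar K(\zeta)$, and with $K$ and $\nabla_\zeta K$ bounded. For Lipschitz maps $\zeta,w,k$ on $Q$, with $w$ and $k$ scalar,
\begin{equation}
\left|\int_Q\varphi\,\big(K(\zeta,\lambda k)-\bar K(\zeta)\big)\det(\nabla w,\nabla k)\right|\leq\frac C\lambda, \label{avg}
\end{equation}
where $C$ depends only on $K$ and the Lipschitz constants of $\zeta$ and $w$. Indeed, the compactly supported Lipschitz function
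\[
\chi:=\frac\varphi\lambda\int_0^{\lambda k}\big(K(\zeta,\tau)-\bar K(\zeta)\big)\,d\tau
\]
satisfies $\nabla\chi=\varphi\,(K-\bar K)\nabla k+O(1/\lambda)$, and $\int_Q\det(\nabla w,\nabla\chi)=0$.

\emph{Proof of \eqref{flat}.} We evaluate all the functions defined above at $\zeta:=(s,t,y)$. Put $w_\nu:=\langle a_\nu,v\rangle-\langle y,b_\nu\rangle$ and
\[
I:=\sum_\nu\int_Q\varphi\,\pi_\nu\sigma_\nu\,\mathcal Dw_\nu,
\]
where the sum runs over all nodes. Since $\pi_\nu\sigma_\nu=\pi_{(\nu,1)}-\pi_{(\nu,-1)}$, we have
\[
\sum_\nu\pi_\nu\sigma_\nu a_\nu=\sum_{\omega\in\{\pm1\}^J}\pi_\omega\sum_{i<J}\omega_{i+1}a_{\omega|i}.
\]
By (i), this vector has norm at most one. The same holds for the $b_\nu$ in the dual norm. Hence $|I|\leq2$.

By \eqref{avg} with $k=t$ and $\lambda=\lambda_j'$, we may replace $\sigma_\nu$ in $I$ by its mean $u_\nu$. Only the active nodes then remain. For them, (ii) and \eqref{hess} give
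\[
\mathcal Dw_\nu=\beta\alpha_j\,\mathcal D(v_\nu-y_\nu)\approx\beta\alpha_j\big(\eps\pi_\nu\cos(\lambda_j\ell_\nu)\,\mathcal D\ell_\nu+\mathcal De_\nu\big).
\]
Next, \eqref{avg} with $k=\ell_\nu$, $w=t$ and $\lambda=\lambda_j$ replaces $\cos^2(\lambda_j\ell_\nu)$ by $\frac12$. Thus, with sums over the active nodes,
\begin{equation}
I\approx\frac{\eps\beta}4\sum_\nu\alpha_j\int_Q\varphi\,\pi_\nu^2\,(\alpha_j\mathcal Ds+\mathcal Dy_\nu)+\beta\sum_\nu\alpha_j\int_Q\varphi\,\pi_\nu u_\nu\,\mathcal De_\nu . \label{main}
\end{equation}

Let $\Sigma_i:=\sum_{|\nu|=i}\pi_\nu^2$, so that $\Sigma_{i+1}=\sum_{|\nu|=i}\pi_\nu^2(1+\sigma_\nu^2)/2$. A third use of \eqref{avg}, with $k=t$, $w=s$ and $\lambda=\lambda_i'$, gives
\[
\int_Q\varphi\,\Sigma_{i+1}\mathcal Ds\approx\kappa\int_Q\varphi\,\Sigma_i\mathcal Ds .
\]
Up to errors of the permitted kind, the terms of \eqref{main} that contain $\mathcal Ds$ therefore add up to $\frac{\eps\beta}4\big(\sum_i\alpha_i^2\kappa^i\big)\int_Q\varphi\,\mathcal Ds$, and $\sum_i\alpha_i^2\kappa^i\geq\frac12$. We bound the other terms by the Cauchy--Schwarz inequality, using $\sum_\nu\alpha_j^2\pi_\nu^2\leq1$ and $|\mathcal De|\leq\eps^2$. If the frequencies make the total error at most one, then
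\[
\frac{\eps\beta}8\left|\int_Q\varphi\,\mathcal Ds\right|\leq3+\frac{\eps\beta}4\int_Q|\mathcal Dy|+\frac{\beta\eps^2}2 .
\]
As $\beta\geq24/\eps^2$, this implies \eqref{flat}.
\end{proof}

We now assemble the example. Let $\eps_1:=\frac1{12}$ and $\eps_{m+1}:=\eps_m^2/6$, so that
\begin{equation}
\sum_{n\geq1}3\eps_n\leq\tfrac12,\qquad\sum_{n>m}3\eps_n\leq\eps_m^2 . \label{sums}
\end{equation}
Let $X_m$ and $\Phi_m$ be the space and the function given by Proposition \ref{block} for $\eps_m$, and let $X_0$ be the Euclidean plane. The space $X:=(\bigoplus_{m\geq0}X_m)_{\ell_2}$ satisfies \eqref{bcl}. For $x\in X$, denote by $x^{(m)}$ its component in $X_m$ and by $x_1,x_2,\dots$ all its scalar coordinates in order. We use the same notation in $X^*$.

Choose pairs $i_m<k_m\leq m+1$ so that every pair $i<k$ of positive integers occurs infinitely often. The coordinates $i_m$ and $k_m$ belong to blocks preceding $X_m$. Define
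\[
\Psi(x):=\sum_{m\geq1}\Phi_m(x_{i_m},x_{k_m},x^{(m)}),\qquad f(x):=\frac12\sum_ix_i^2+\Psi(x)\in\R\cup\{+\infty\}.
\]
The series for $\Psi$ converges uniformly, so $f$ is proper and lower semicontinuous on $X$. On $\ell_2$, the gradient of $\Psi$ is bounded by $1$ and is $\frac12$-Lipschitz, by \eqref{sums}. Hence $f$ is convex, and $T:=\partial f$ is maximally monotone.

If $(x,v)\in G$, then $x\in\ell_2$, and differentiation along the coordinate vectors gives
\begin{equation}
v=x+\nabla\Psi(x)\in\ell_2 . \label{graph}
\end{equation}
For two points $g=(x,v)$ and $g'=(x',v')$ of $G$, it follows that
\begin{equation}
\tfrac12|x-x'|^2\leq\langle x-x',v-v'\rangle\leq\tfrac12\|g-g'\|^2 . \label{euclid}
\end{equation}

Let $\gamma=(x,v):Q\to G$ be $1$-Lipschitz. By \eqref{euclid}, $x$ is also $1$-Lipschitz as a map into $\ell_2$. Fix $i<k$ and take $s:=x_i$, $t:=x_k$. Whenever $(i_m,k_m)=(i,k)$, equation \eqref{graph} shows that
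\[
v^{(m)}-x^{(m)}-\nabla_y\Phi_m(s,t,x^{(m)})
\]
is the $m$th block of the gradient of $\sum_{n>m}\Phi_n$ at $x$. By \eqref{sums}, it is $\eps_m^2$-Lipschitz. For every compactly supported $1$-Lipschitz $\varphi$, Proposition \ref{block} therefore gives
\[
\left|\int_Q\varphi\det(\nabla x_i,\nabla x_k)\right|\leq5\eps_m+2\int_Q|\mathcal Dx^{(m)}|
\]
for infinitely many $m$. The right-hand side tends to zero, because $\sum_m|\mathcal Dx^{(m)}|^2\leq1$ almost everywhere. Hence
\begin{equation}
\det(\nabla x_i,\nabla x_k)=0\quad\text{almost everywhere, for all }i<k. \label{minors}
\end{equation}

Lipschitz maps from $Q$ into reflexive spaces are differentiable almost everywhere \cite[Chapter 6]{BL00}. We apply this both in $Z$ and in $\ell_2$. By \eqref{minors}, the derivative of $x$ has a nontrivial kernel almost everywhere. By \eqref{graph}, each $v_i$ is a Lipschitz function of $x\in\ell_2$, so the derivative of $v$ vanishes on that kernel. Thus the derivative of $\gamma$ has rank at most one almost everywhere. Rescaling small squares extends this to all locally Lipschitz maps.

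Finally, consider the plane $\Pi:=\{(y,y):y\in X_0\}\subset X\times X^*$. By \eqref{graph},
\[
F_T(y,y)-\langle y,y\rangle=\sup_{(x,v)\in G}\big(-|x-y|^2+\langle y-x,\nabla\Psi(x)\rangle\big)\leq1 .
\]
Suppose that $y\mapsto(w(y),w^*(y))$ were a locally Lipschitz selection for \eqref{CI} on $\Pi$. Then $y\mapsto w^{(0)}(y)$ would be a map of the plane within distance $c^{-1/2}$ of the identity, hence surjective by Brouwer's theorem. But its Jacobian vanishes almost everywhere by \eqref{minors}, so its image is a null set by the area formula. This contradiction completes the proof of our second theorem.

\begin{theorem}\label{example}
For every $0<\mu<\frac18$ there are a separable Banach space $X$, $2$-uniformly convex with constant $\mu$, and a proper lower semicontinuous convex function $f$ on $X$, such that $T:=\partial f$ has the following properties.
\begin{enumerate}
\item[(a)] Every locally Lipschitz map from an open subset of $\R^2$ into $G(T)$ has a derivative of rank at most one almost everywhere. In particular, $G(T)$ contains no bi-Lipschitz copy of a disc.
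\item[(b)] There is a two-dimensional subspace $\Pi\subset X\times X^*$ on which the Fitzpatrick gap $F_T-q$ is at most $1$, and on which \eqref{CI} has no locally Lipschitz selection $\Pi\to G(T)$ for any $c>0$.
\end{enumerate}
\end{theorem}

\section{A Lipschitz version of the strong Fitzpatrick inequality along curves}\label{selection}

We return to an arbitrary maximally monotone operator on a reflexive space, and write $d(z)$ for the distance from $z$ to $G$. We shall use the estimate
\begin{equation}
|V(u+k)-V(u)|\leq2\|u\|\|k\|+\|k\|^2 . \label{Vlip}
\end{equation}

\begin{lemma}\label{track}
Let $0<\eps\leq\frac12$, $z\in Z$ and $g\in G$ satisfy $V(g-z)\leq\eps d(z)^2$. Then $\|g-z\|\leq3d(z)$. Moreover, for every $z'\in Z$ there is $g'\in G$ with
\[
V(g'-z')\leq\eps d(z')^2\quad\text{and}\quad\|g'-g\|\leq\frac{100}\eps\|z'-z\| .
\]
\end{lemma}

\begin{proof}
Put $d:=d(z)$, $r:=\|g-z\|$ and $h:=\|z'-z\|$. Monotonicity between $g$ and points of $G$ almost nearest to $z$ gives $0\leq\eps d^2-\frac12r^2+rd+\frac12d^2$. So $r\leq3d$.

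We may assume that $h>0$. Apply Lemma \ref{descent} to $g$ and $z'$, with $\tau:=1$ if $8h\geq\eps d$ and $\tau:=8h/(\eps d)$ otherwise. In both cases,
\[
\|g'-g\|\leq4\tau(3d+h)\leq100h/\eps .
\]
In the first case $V(g'-z')=0$. In the second case $h\leq d$, and \eqref{Vlip} gives
\[
V(g'-z')\leq(1-\tau)(\eps d^2+7dh)\leq\eps d^2-dh\leq\eps(d-h)^2\leq\eps d(z')^2 .
\]
\end{proof}

Let $0<\eps<\frac12$ and let $z:\R\to Z$ be $1$-Lipschitz. Where $z(t)\in G$, put $\gamma(t):=z(t)$. Divide each component interval of the remaining open set by an increasing sequence $(t_i)_{i\in\mathbb Z}$ that tends to its two ends and satisfies $t_{i+1}-t_i\leq\delta\,d(z(t_i))$. Here $\delta>0$ will depend only on $\eps$.

Choose $g_0\in G$ with $V(g_0-z(t_0))=0$. Applying Lemma \ref{track} with $\eps/2$, forwards and backwards, we get points $g_i\in G$ with
\[
V(g_i-z(t_i))\leq\frac\eps2\,d(z(t_i))^2,\qquad\|g_{i+1}-g_i\|\leq\frac{200}\eps(t_{i+1}-t_i).
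\]
By Theorem \ref{path}, there is an $(800/\eps)$-Lipschitz curve $\gamma:[t_i,t_{i+1}]\to G$ from $g_i$ to $g_{i+1}$. On this interval, $\gamma-z$ moves by at most $801\delta\,d(z(t_i))/\eps$, and $d(z(t))\geq(1-\delta)d(z(t_i))$. For small $\delta$, estimate \eqref{Vlip} and Lemma \ref{track} therefore give, for all $t$,
\[
V(\gamma(t)-z(t))\leq\eps\,d(z(t))^2,\qquad\|\gamma(t)-z(t)\|\leq3d(z(t)).
\]
The second inequality shows that the pieces fit together at the finite ends of the component intervals. So $\gamma$ is $(800/\eps)$-Lipschitz on $\R$. The first inequality, together with \eqref{gap} and $d(z(t))\leq\|\gamma(t)-z(t)\|$, shows that $\gamma$ is a selection for \eqref{SFI} with $c=\frac12-\eps$.

For the lower bound, let $\eps\leq\frac1{16}$ and $\eta:=8\eps$. On $X=\ell_\infty^2$ consider
\[
Tw:=((1-\eta)w_1,\eta w_2),\qquad z_\pm:=\big((1,0),(\eta-1,\mp2\eta)\big).
\]
Then $\|z_+-z_-\|=32\eps$. Maximizing in each coordinate gives $F_T(z_\pm)-q(z_\pm)=(1-\eta)+\eta=1$. For $g=(w,Tw)$ we have $\|z_\pm-g\|^2=A^2+B^2$, where the primal and dual distances satisfy
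\[
A\geq1-w_1,\qquad B\geq(1-\eta)(1+w_1)+\eta(2\pm w_2).
\]
If $\pm w_2\geq-\frac12$, then $(1-\eta)A+B\geq2-\eta/2$. By the Cauchy--Schwarz inequality,
\[
\frac1{\|z_\pm-g\|^2}\leq\frac{1+(1-\eta)^2}{(2-\eta/2)^2}<\frac12-\frac{\eta(1-\eta)}{4-2\eta}\leq\frac12-\eps,
\]
so \eqref{SFI} with $c=\frac12-\eps$ fails at $g$. A selection must thus have $w_2<-\frac12$ at $z_+$ and $w_2>\frac12$ at $z_-$, and its two values are more than $1$ apart. Taking for $z$ the line through $z_-$ and $z_+$, and rescaling time in both arguments, we arrive at the following result.

\begin{theorem}\label{lipschitz}
Let $X$ be reflexive, $T:X\rightrightarrows X^*$ maximally monotone, $L>0$ and $0<\eps<\frac12$. For every $L$-Lipschitz curve $z=(x,v):\R\to X\times X^*$ there is an $(800L/\eps)$-Lipschitz curve $(w,w^*):\R\to G(T)$ such that, for all $t$,
\[
F_T(x(t),v(t))-\langle x(t),v(t)\rangle\geq\Big(\frac12-\eps\Big)\big(\|x(t)-w(t)\|^2+\|v(t)-w^*(t)\|_*^2\big).
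\]
For each $\eps\leq\frac1{16}$ there are a linear monotone operator on $\ell_\infty^2$ and an affine $L$-Lipschitz curve $z$ for which every curve in the graph satisfying this inequality has Lipschitz constant greater than $L/(32\eps)$.
\end{theorem}

\begin{remark}
By Theorem \ref{example}, the parameter space $\R$ in Theorem \ref{lipschitz} cannot be replaced by $\R^2$, even if both constants may depend on the space and on the operator. In particular, in that example no choice of the auxiliary strongly monotone operator in \cite{BM25} makes the graph point used there a locally Lipschitz function of the data. The construction relies on the failure of the UMD property, and we do not know whether two-parameter Lipschitz selections always exist in $L^p$ for $1<p<\infty$, $p\neq2$. The constants $3$ and $800$ are not claimed to be optimal.
\end{remark}

\begin{thebibliography}{99}

\bibitem{A91} J.-P. Aubin, \emph{Viability Theory}, Birkh\"auser, 1991.

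\bibitem{BCL94} K. Ball, E. A. Carlen and E. H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, \emph{Invent. Math.} 115 (1994), 463--482.

\bibitem{BL00} Y. Benyamini and J. Lindenstrauss, \emph{Geometric Nonlinear Functional Analysis}, Vol.~1, Amer. Math. Soc., 2000.

\bibitem{B83} J. Bourgain, Some remarks on Banach spaces in which martingale difference sequences are unconditional, \emph{Ark. Mat.} 21 (1983), 163--168.

\bibitem{BM25} R. S. Burachik and J. E. Mart\'{\i}nez-Legaz, A note on Carlier's inequality, \emph{Optimization}, published online, 2025.

\bibitem{Carlier} G. Carlier, Fenchel--Young inequality with a remainder and applications to convex duality and optimal transport, \emph{SIAM J. Optim.} 33 (2023), 1463--1472.

\bibitem{CLR97} F. H. Clarke, Yu. S. Ledyaev and M. L. Radulescu, Approximate invariance and differential inclusions in Hilbert spaces, \emph{J. Dynam. Control Systems} 3 (1997), 493--518.

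\bibitem{CM26} P. L. Combettes and J. N. Mayrand, Lower bounds on the Haraux function, \emph{J. Approx. Theory} 315 (2026), 106284.

\bibitem{DGZ93} R. Deville, G. Godefroy and V. Zizler, \emph{Smoothness and Renormings in Banach Spaces}, Longman, 1993.

\bibitem{F88} S. Fitzpatrick, Representing monotone operators by convex functions, \emph{Proc. Centre Math. Anal. Austral. Nat. Univ.} 20 (1988), 59--65.

\bibitem{KKV08} N. J. Kalton, S. V. Konyagin and L. Vesel\'y, Delta-semidefinite and delta-convex quadratic forms in Banach spaces, \emph{Positivity} 12 (2008), 221--240.

\bibitem{L64} J. Lindenstrauss, On nonlinear projections in Banach spaces, \emph{Michigan Math. J.} 11 (1964), 263--287.

\bibitem{M62} G. J. Minty, Monotone (nonlinear) operators in Hilbert space, \emph{Duke Math. J.} 29 (1962), 341--346.

\bibitem{Q12} Y. Qiu, On the UMD constants for a class of iterated $L_p(L_q)$ spaces, \emph{J. Funct. Anal.} 263 (2012), 2409--2429; arXiv:1112.0739.

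\bibitem{S98} S. Simons, \emph{Minimax and Monotonicity}, Lecture Notes in Math. 1693, Springer, 1998.

\bibitem{V09} L. Vesel\'y, A parametric smooth variational principle and support properties of convex sets and functions, \emph{J. Math. Anal. Appl.} 350 (2009), 550--561.

\bibitem{VZ09} M. D. Voisei and C. Z\u{a}linescu, Strongly-representable monotone operators, \emph{J. Convex Anal.} 16 (2009), 1011--1033.

\bibitem{Y26} W. Yang, Sharp lower bounds on the Haraux function beyond reflexivity, arXiv:2608.13139, 2026.

\end{thebibliography}

\end{document}
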